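# False positives of iterative screening with auxiliary covariates in the varying coefficient Cox model

Claude

*Autonomous unpublished manuscript*

A screening threshold for $p$ covariates is often set by adding $q$ auxiliary noise covariates and taking their largest score. We ask what happens when the same auxiliary covariates set the threshold at every step of the groupwise hard-thresholding algorithm of Qu and Sun. If null and auxiliary covariates are exchangeable, the number of null covariates ever admitted follows an urn process, stopped according to the number of distinct auxiliary covariates that have attained the maximum. We determine this number for a fixed model with bounded relevant covariates and independent standard normal null covariates. Here $p\le q\le p^2$, $\log p$ is at most a small power of the sample size, and the step parameter is bounded and stays above the Lipschitz constant of the score. Run to convergence, the algorithm then recovers the true model with probability tending to one if and only if $q/(p\log\log p)\to\infty$. For a constant step, the number of false positives has Poisson and normal limits. Keeping the maximizing auxiliary covariate in the fit removes the factor $\log\log p$.

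AMS 2000 subject classifications: 62N01, 62G08, 60G70.

Keywords and phrases: Auxiliary covariate, Cox model, False positive, Hard thresholding, Kernel smoothing, Varying coefficient.

## 1. INTRODUCTION

In survival studies, the effect of a covariate may change with an exposure variable $V$, such as age. This is described by the varying coefficient Cox model

$$\lambda(x|Z,V)=\lambda_0(x)\exp\{\beta(V)^TZ\},\qquad Z\in R^p. \tag{1}$$

For very large $p$, Qu and Sun [14] screen the covariates by applying an iterative groupwise hard-thresholding (IGHT) algorithm to the local partial likelihood of [7]. Their theory takes the model size as given. Their implementation instead appends $q=p$ standard normal covariates and puts the largest of their signals into the thresholding rule. The resulting algorithm is not analyzed in [14].

Calibration by artificial covariates is well established. Examples include pseudovariables [16], permutation and random decoupling [1, 6], and the auxiliary-variable threshold of [18]. The last of these is applied once. Under exchangeability it admits at most $p/(q+1)$ null covariates on average, so $q/p\to\infty$ eliminates false positives. The T-Rex selector [12] runs forward selection until a prescribed number of dummies has entered, and uses a negative hypergeometric law for the null covariates met on the way. It has recently been made scalable [10] and extended to Cox regression [13].

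These results do not cover IGHT, in which the auxiliary covariates never enter the model but are consulted indefinitely. After the first iteration, the fit depends on which covariates are auxiliary, so the one-step symmetry argument fails. Even if it could be repeated, its bound would grow without limit. The simulations of [14] suggest that the difference matters. In the least correlated designs of their Tables 1–3, the marginal methods average 0.87 to 1.13 false positives, whereas IGHT averages 3.23 to 4.31.

In this article, we determine the cost of reusing the auxiliary covariates. Call the auxiliary covariate that sets the threshold the *leader*. We first show, under exchangeability, that the cost is governed by the number of distinct leaders. We then count the leaders for a fixed sparse model with independent normal null covariates, under the growth and step-size conditions of Section 3. There are of order $\log\log p$ leaders. Each lets in about $p/q$ null covariates, and after a bounded initial period none of these is removed. With $q=p$, the number of false positives therefore diverges. We also show that a range of longer steps produces oscillation, and that a small change to the algorithm restores the order $p/q$.

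Several ingredients have earlier sources. Revealing hidden labels sequentially is the masking argument of [11, 17], and bounds holding along a whole selection path were developed in [9]. Paying only for changes of a leader is reminiscent of [3]. The scale $1/\log p$ at which Gaussian maxima decouple is that of Hüsler and Reiss [8]; see [5] for the instability of maximizers. The difference between entering and remaining in a hard-thresholded model appears in the fixed-point conditions of [4]. To our knowledge, the leader representation and the limit laws below are new.

Section 2 describes the algorithm and its finite-sample properties. Section 3 gives the asymptotic results, Section 4 treats longer steps and the modified algorithm, and Section 5 concludes. All proofs are in the Appendix.

## 2. SCREENING WITH AN AUXILIARY THRESHOLD

### 2.1 Screening algorithm

Let $T$ and $T_c$ be the failure and censoring times, independent given $(Z,V)$, and let $\tau$ be the end of the study. Put $X=\min(T,T_c)$ and $\Delta=I\{T\le\min(T_c,\tau)\}$. We observe $n$ independent copies of $(X,\Delta,Z,V)$.

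Let $M^*$ index the $s$ nonzero coefficient functions. Write $U=Z_{M^*}$ for the relevant covariates and $\beta^*(v)\in R^s$ for their coefficients. The other $p_0=p-s$ covariates are *null*. Append $q$ *auxiliary* covariates to $Z_i$ to obtain $Z_i^*$. The $N=p_0+q$ null and auxiliary columns $\xi_j\in R^n$ of the extended design are called *noise columns*. Set $\mathcal O=\{(X_i,\Delta_i,U_i,V_i):i\le n\}$.

For a kernel $K$ and bandwidth $h$, let $K_h(\cdot)=K(\cdot/h)/h$ and $w_i(v)=K_h(V_i-v)/n$. Up to a constant, the local log partial likelihood is

$$\ell_n(\beta;v)=\sum_iw_i(v)\Delta_i\Big[\beta^TZ_i^*-\log\sum_kw_k(v)I(X_k\ge X_i)e^{\beta^TZ_k^*}\Big].$$

The iterate $D^{[l]}$ is a $(p+q)\times n$ matrix whose $i$th column is the current coefficient vector at $V_i$. Its rows are $d_j^{[l]}$. Let $g_j^{[l]}\in R^n$ collect the derivatives $\partial\ell_n(\cdot\,;V_i)/\partial\beta_j$ at these columns. For a function $d$ on $\{V_1,\dots,V_n\}$, write $\|d\|_n^2=n^{-1}\sum_i|d(V_i)|^2$.

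**Algorithm 1** (IGHT with an auxiliary threshold)

*Step 1.* Set $D^{[0]}=0$.

*Step 2.* For $l=0,1,\dots$:

- *Step 2a.* Choose $t_l>0$, compute $\tilde d_j^{[l]}=d_j^{[l]}+g_j^{[l]}/t_l$, and rank the rows by decreasing $\|\tilde d_j^{[l]}\|_n$.
- *Step 2b.* Call the first auxiliary row the leader. Let $\hat M^{[l+1]}$ be the set of $j\le p$ ranked ahead of it.
- *Step 2c.* Set $d_j^{[l+1]}=\tilde d_j^{[l]}$ for $j\in\hat M^{[l+1]}$, and $d_j^{[l+1]}=0$ otherwise.

Ties are broken by independent uniform priorities, drawn once. A rule for choosing $t_l$ is *admissible* if it uses only $\mathcal O$, the past iterates, and those noise columns that have been a leader or have been kept in an accepted or trial update. It may not use the indices of these columns. Constant steps are admissible, and so is the Barzilai–Borwein rule [2] with backtracking used in [14].

**Remark 2.1.** Section 4.1 of [14] substitutes the auxiliary maximum into the thresholding formula that is applied at each iteration. Algorithm 1 is our reading of that brief description. If one instead thresholds only once, after a fit that treats all columns symmetrically, the argument of [18] applies.

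### 2.2 An urn representation

Let $F_l$ be the number of null covariates in $\hat M^{[l]}$, and $\bar F_l$ the number in $\hat M^{[1]}\cup\dots\cup\hat M^{[l]}$. Let $R_l$ be the number of distinct leaders in iterations $0,\dots,l-1$. Note that $R_l$ is observable.

Draw without replacement from an urn with $p_0$ null and $q$ auxiliary balls. Let $S(r)$ be the number of null balls preceding the $r$th auxiliary ball, with $S(0)=0$ and $S(q+1)=p_0$.

**Theorem 2.1.** *Suppose that the noise columns are exchangeable given $\mathcal O$ and that the step rule is admissible. Then the urn can be coupled with Algorithm 1 so that*

$$S(R_l)\le\bar F_l\le S\{\min(R_l+1,l)\}\quad\text{for all }l\ge1. \tag{2}$$

*In particular, for every $\alpha\in(0,1)$,*

$$P\Big\{F_l\le\frac{p(R_l+1)}{\alpha(q+1)}\ \text{ for all }l\ge1\Big\}\ge1-\alpha. \tag{3}$$

The theorem does not require model (1) to be correct, and (3) holds under any stopping rule. The law of $S$ is known and increases stochastically with $p_0\le p$. Hence any simultaneous upper bound for $S$ can replace the linear one in (3).

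## 3. THE NUMBER OF FALSE POSITIVES

The law of $(T,T_c,U,V)$ is now fixed, with $s\ge1$. We impose the following conditions.

(C1) $K$ is a symmetric Lipschitz density supported on $[-1,1]$.

(C2) $V$ takes values in $[0,1]$ and has a positive Lipschitz density $f$ there. The function $\beta^*$ is Lipschitz. The law of $(X,\Delta,U)$ given $V=v$ is Lipschitz in $v$ for total variation.

(C3) $U$ is bounded and $\int_0^\tau\lambda_0(x)dx>0$. Both $P(X>\tau|U,V)$ and the smallest eigenvalue of $\mathrm{Cov}(U|V=v)$ are bounded away from zero.

(C4) The noise columns are independent $N(0,I_n)$ vectors, independent of $\mathcal O$.

(C5) $h\asymp n^{-\gamma}$, $n\le p\le q\le p^2$, and $\log p=O(n^\kappa)$, where $0<\kappa<\min\{\gamma,(1-2\gamma)/3\}$.

The coefficient functions may change sign or vanish on subintervals. Condition (C4) is the ideal case for the method, since the auxiliary covariates imitate the null ones exactly. For $\gamma=1/5$, Condition (C5) allows every $\kappa<1/5$.

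For $b\in R^s$, define $s^{(k)}(x;b,v)=E\{I(X\ge x)U^{\otimes k}e^{b^TU}|V=v\}$ and

$$\Psi(b,v)=f(v)E\Big[\Delta\Big\{U-\frac{s^{(1)}(X;b,v)}{s^{(0)}(X;b,v)}\Big\}\Big|V=v\Big].$$

Let $H=-\partial\Psi/\partial b$ and $a(v)=f(v)P(\Delta=1|V=v)$. These are the local information for the relevant covariates and for one noise covariate, respectively. The finite constant

$$\phi=\max\Big[\sup_{b,v}\lambda_{\max}\{H(b,v)\},\ \sup_va(v)\Big]$$

is the population version of the Lipschitz constant in [14]. The convergence theorems of that paper require the step parameter to exceed the Lipschitz constant.

Using the same steps as the algorithm, define the population path

$$b_0=0,\qquad b_{l+1}(v)=b_l(v)+\Psi\{b_l(v),v\}/t_l. \tag{4}$$

With $\|b\|_2^2=\int|b|^2f$, put

$$e_l=\|b_l-\beta^*\|_2,\qquad L_n=\min\{l:e_l^2\le1/\log p\}.$$

Let $\hat M$ be the set of indices that belong to $\hat M^{[l]}$ for all large $l$, and let $F=\mathrm{card}(\hat M\setminus M^*)$.

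**Theorem 3.1.** *Suppose that (C1)–(C5) hold. Let Algorithm 1 use an admissible rule with $t_l\in[t_-,t_+]$, where $\phi<t_-\le t_+<\infty$ are constants. Then $L_n\asymp\log\log p$, and:*

*(a) There is a constant $l_1$ such that, with probability tending to one, $M^*\subseteq\hat M^{[l]}\subseteq\hat M^{[l+1]}$ for all $l\ge l_1$.*

*(b) $\sup_{l\ge1}|R_l-\min(l,L_n)|=O_P(\log\log\log p)$.*

*(c) $P(\hat M=M^*)\to1$ if and only if $q/(p\log\log p)\to\infty$. If $q/(p\log\log p)\to0$, then $qF/(pL_n)\to1$ in probability.*

For a constant step, we can identify the leading constant and the limit distribution.

**Theorem 3.2.** *Suppose that (C1)–(C5) hold and $t_l\equiv t>\phi$. Then $\varrho=\lim_le_{l+1}/e_l$ exists in $(0,1)$, and*

$$L_n\sim\frac{\log\log p}{2\log(1/\varrho)}.$$

*If $s=1$, then $\varrho=1-t^{-1}\inf\{H(\beta^*(v),v):\beta^*(v)\ne0\}$. Moreover, with $\mu=p/q$:*

*(a) If $\mu L_n\to\nu<\infty$, then $F$ converges in law to the Poisson distribution with mean $\nu$.*

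*(b) If $\mu L_n\to\infty$, then $(F-\mu L_n)/\{\mu(1+\mu)L_n\}^{1/2}$ converges in law to $N(0,1)$.*

**Remark 3.1.** Two effects combine. First, fitting the relevant coefficients changes the residuals, and a change larger than about $(\log p)^{-1/2}$ reshuffles the top noise columns. Second, an admitted row accumulates successive gradients, whereas each auxiliary row is reset to zero. An admitted null covariate therefore gains a lasting advantage.

**Remark 3.2.** In [14], the procedure is run five times with $q=p$ and one output is chosen. Under the conditions of Theorem 3.1, all five runs have of order $\log\log p$ false positives at convergence, so the choice does not affect this order. Early stopping does: by (2), at most $lp/q$ null covariates are admitted on average in $l$ iterations. Our asymptotic results do not apply directly to the simulations of [14], where the covariates are correlated and Barzilai–Borwein steps may fall below $\phi$.

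## 4. IMPLEMENTATION ISSUES

### 4.1 Longer steps

One might try to expel false positives by taking a smaller $t$, so that their coefficients overshoot. This does expel them, but they can return.

**Theorem 4.1.** *Suppose that (C1)–(C5) hold and that Algorithm 1 uses $t_l\equiv t$, where $\phi/2<t<\inf_va(v)$. With probability $q/(p+q)+o(1)$, $\hat M^{[l]}=M^*$ for all large $l$. With probability $p/(p+q)+o(1)$, some null covariate eventually enters and leaves the model at alternate iterations forever.*

For $q=p$, the selected model thus fails to converge with limiting probability one half. The range of $t$ is nonempty, for example, if $s=1$, $|U|\le1$ and $\sup a<2\inf a$.

### 4.2 Keeping the leader

A better remedy is to give the leader the same advantage as an admitted covariate.

**Algorithm 2.** Proceed as in Algorithm 1, but in Step 2c also keep the row of the leader. The reported set $\hat M^{[l+1]}$ still contains only original covariates.

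**Theorem 4.2.** *Under the conditions of Theorem 3.1, there is a constant $l_1$ such that Algorithm 2 satisfies $\sup_lF_l=O_P(p/q)$ and*

$$P\{\hat M^{[l]}=M^*\text{ for all }l\ge l_1\}\ge1-l_1p/q-o(1).$$

Thus $q/p\to\infty$ again suffices for exact recovery, at the cost of storing one more row.

## 5. CONCLUSION

When exchangeable auxiliary covariates are reused as a threshold, the number of null covariates admitted is governed by the number of distinct leaders. Under (C1)–(C5) and bounded steps above $\phi$, this number is essentially the time that gradient ascent needs to reach accuracy $(\log p)^{-1/2}$. This gives the critical order $p\log\log p$ for the number of auxiliary covariates, and keeping the leader removes the extra factor.

We have not determined the final number of false positives for unrestricted Barzilai–Borwein steps, for general correlated designs, or for $\log p\gg1/h$. Theorem 2.1 remains available in the first and third of these cases.

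## APPENDIX A. PROOFS

*Proof of Theorem 2.1.* Condition on $\mathcal O$, the priorities of the relevant rows, and the list of noise columns with their priorities, sorted by priority. By exchangeability, the types in this list (null or auxiliary) form a uniformly random arrangement. We reveal them sequentially.

Suppose that, at the start of iteration $l$, the revealed columns are exactly the previous leaders and the null columns admitted so far. By admissibility, the current iterate and all $g_j^{[l]}$ are then known. Go through the noise columns in decreasing order of $\|g_j^{[l]}\|_n$, revealing each unknown type. Stop at the first auxiliary column, whether old or new.

All auxiliary rows and all unrevealed rows are zero. For every value of $t_l$, the column at which we stop is therefore the leader, and the newly revealed null columns are exactly those admitted for the first time. This maintains the supposition.

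Whether another type is ever revealed, and which column comes next, depend only on the types already revealed. If there is no further revelation, continue in order of priority. The resulting sequence of types is a sample without replacement. After $l$ iterations it contains $\bar F_l$ null and $R_l$ auxiliary types, so $S(R_l)\le\bar F_l\le S(R_l+1)$. If $R_l=l$, the last revealed type is auxiliary and $\bar F_l=S(l)$. This proves (2).

The $q+1$ increments of $S$ are exchangeable with mean $p_0/(q+1)$. Hence $S(r)/r$ is a nonnegative reverse martingale, and Doob's inequality gives (3). □

From now on, (C1)–(C5) hold and $t_l\in[t_-,t_+]$ with $t_->\phi/2$. All bounds are uniform over such step sequences, and $c,C$ denote positive constants that may change from line to line. Put

$$\omega=\log N,\qquad\delta=\{\omega/(nh)\}^{1/2},\qquad\varepsilon=h+\delta.$$

By (C5), $\omega\asymp\log p$, $\log\omega=O(\log n)$, and

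$$h\omega+\varepsilon\omega+\omega^3/(nh^2)=O(n^{-c}). \tag{5}$$

For a symmetric matrix $B$, let $Q_j(B)=\xi_j^TB\xi_j-\mathrm{tr}B$. The Hanson–Wright inequality [15] implies

$$P\{|Q_j(B)|>y\|B\|_F\}\le Ce^{-cy},\qquad y>0. \tag{6}$$

We need four lemmas. The first expands the score. At the coefficient vector with relevant part $b$ and zero noise part, let $\hat\Psi(b,v)$ be the relevant part of the score and $G_j(b,v)$ its $j$th noise coordinate. Then

$$G_j(b,v)=\sum_iw_i(v)\hat m_i(b,v)\xi_{ij},$$

where

$$\hat m_i(b,v)=\Delta_i-e^{b^TU_i}\sum_k\frac{w_k(v)\Delta_kI(X_k\le X_i)}{\sum_rw_r(v)I(X_r\ge X_k)e^{b^TU_r}}.$$

The population residual is $m(b,v)=\Delta-e^{b^TU}\Lambda(X;b,v)$, with $\Lambda(x;b,v)=E\{\Delta I(X\le x)/s^{(0)}(X;b,v)|V=v\}$. Its value for subject $i$ is $m_i(b,v)$. Let $\hat H=-\partial\hat\Psi/\partial b$ and $\hat a(v)=\sum_iw_i(v)\Delta_i$. Finally, let $\chi(v)=\int_0^1K_h(u-v)du$, which lies in $[1/2,1]$ and equals one on $[h,1-h]$.

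**Lemma A.1.** *Fix a ball $\mathcal B\subset R^s$. With probability tending to one, the following hold uniformly in $b\in\mathcal B$, $v\in\{V_1,\dots,V_n\}$, $i$ and $j$.*

*(a) $(\hat\Psi,\hat H,\hat a)=\chi\cdot(\Psi,H,a)+O(\varepsilon)$ and $\hat m_i=m_i+O(\varepsilon)$. Also, $\hat m_i$ and $\partial\hat m_i/\partial b$ are bounded.*

*(b) $|G_j|+|\partial G_j/\partial b|\le C\delta$.*

*(c) If the noise part of the coefficient vector is $z$, with $\|z\|_1\le\omega^{-1/2}$, then the relevant score is $\hat\Psi(b,v)$ and the $j$th noise score is $G_j(b,v)-\hat a(v)z_j$, each up to $O(\delta\|z\|_1+\|z\|_1^2)$.*

*Proof.* Let $g$ range over the functions $I(X\ge x)U^{\otimes k}e^{b^TU}$ with $k\le2$, $\Delta I(X\le x)$, $\Delta U$, and $m(b,v)m(b',v)$. These are bounded and Lipschitz in $(b,b',v)$, and $x$ enters through a monotone indicator. Apply Bernstein's inequality on grids of size polynomial in $n$, bracketing $x$ by quantiles of $X$. Since the bias is $O(h)$ by (C2), we obtain, uniformly,

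$$\sum_iw_i(v)g(X_i,\Delta_i,U_i)=\chi(v)f(v)E(g|V=v)+O(\varepsilon). \tag{7}$$

The same holds for the kernels $K(\cdot)K(\cdot+y)$, $|y|\le2$, and $(K*K)^2$, with the corresponding integral in place of $\chi$. Likewise, each interval of length $h$ contains $O(nh)$ of the $V_i$, and their empirical distribution function has uniform error $O(\delta)$.

By (C3), all risk-set denominators are bounded below on $[0,\tau]$. Part (a) follows by substituting (7) and integrating by parts in $x$, since the $s^{(k)}$ have bounded variation.

Now condition on $\mathcal O$. We have $\max_iw_i+\sum_iw_i^2\le C/(nh)$. Normal tail bounds and Bernstein's inequality show that $\sum_iw_i\Delta_i\xi_{ij}$ and

$$\sum_iw_iI(X_i\ge x)e^{b^TU_i}\big(\xi_{ij},\ U_i\xi_{ij},\ \xi_{ij}\xi_{ik}-I(j=k)\big)$$

are $O(\delta)$ uniformly. The union bound is over $j$, $k$, the $n$ values of $v$, the risk sets, and a polynomial grid in $b$. This gives (b).

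Also, $\max_{i,j}|\xi_{ij}|\le C\sqrt\omega$. Gaussian concentration and (5) give

$$\Big(\sum_iw_i|\xi_{ij}|^3\Big)^{1/3}\le C+C\sqrt\omega\,(nh)^{-1/3}\le C.$$

Let $\zeta=\sum_jz_j\xi_j$, whose entries are bounded. Add $y\zeta$ to the linear predictor, for $0\le y\le1$. The risk-set probabilities remain at most $Cw_i$. The first derivative in $y$ of the risk-set mean of a covariate is its covariance with $\zeta$. At $y=0$ this equals $z_j+O(\delta\|z\|_1)$ for $\xi_j$, and $O(\delta\|z\|_1)$ for $U$. The second derivative is a mixed third central moment, which is $O(\|z\|_1^2)$ by the Hölder and Minkowski inequalities. Taylor's formula gives (c). □

We next record some properties of gradient ascent on the true model. Under (1), $\Psi\{\beta^*(v),v\}=0$. By (C3), $a$ is bounded below and $H$ is uniformly positive definite for $b$ in a bounded set.

On any fixed ball, the maps $b\mapsto b+\Psi(b,v)/t$ are therefore contractions with a common factor $\rho<1$. By Lemma A.1(a), after increasing $\rho$, the same holds for $b\mapsto b+\hat\Psi(b,v)/t$, and $|1-\hat a/t|\le\rho$. Applying this to (4) on the ball of radius $2\sup|\beta^*|+1$ gives

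$$|b_{l+1}(v)-\beta^*(v)|\le\rho|b_l(v)-\beta^*(v)|. \tag{8}$$

The $b_l$ are uniformly Lipschitz, since $\mathrm{Lip}(b_{l+1})\le\rho\,\mathrm{Lip}(b_l)+C$.

Choose a constant $l_0$ such that $e_l\le\frac12\min_j\|\beta_j^*\|_2$ for $l\ge l_0$. Let $u_0$ be a bound for $|U|$. From now on, $\mathcal B$ is the centered ball of radius $4u_0l_0+2\sup|\beta^*|+2$, and $\rho$ is a contraction factor for this ball.

Define the oracle path $\hat b_l$ by (4) with $\hat\Psi$ in place of $\Psi$. Strong concavity and Lemma A.1(a) give a zero $\hat b_\infty(v)=\beta^*(v)+O(\varepsilon)$ of $\hat\Psi(\cdot,v)$. Contraction gives $|\hat b_l-\hat b_\infty|\le C\rho^l$ at every sample point, and $\hat b_l=b_l+O(\varepsilon)$ at those in $[h,1-h]$.

Let $\mathcal P$ consist of $\hat b_\infty$ and all $\hat b_l$, over all $l$ and all step sequences. This family depends only on $\mathcal O$. Each $\hat b\in\mathcal P$ has a population counterpart $b$, which is $\beta^*$ for $\hat b_\infty$. Only a fraction $O(h)$ of the $V_i$ lie near the boundary, so

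$$\|\hat b-\hat b'\|_n^2=\|b-b'\|_2^2+O(\varepsilon), \tag{9}$$

and likewise for each coordinate.

For $0<\eta<1/2$, the family $\mathcal P$ has an $\eta$-net in the supremum norm of size at most $\exp\{C\log^2(1/\eta)\}$. Indeed, iterates with $l>C\log(1/\eta)$ are within $\eta$ of $\hat b_\infty$. The others are, by contraction, uniformly Lipschitz functions of at most $C\log(1/\eta)$ step parameters.

Fix an $\omega^{-2}$-net $\mathcal P_0\subset\mathcal P$ containing $\hat b_\infty$. Let $\pi\hat b$ be a net point within $\omega^{-2}$ of $\hat b$, chosen to be $\hat b_\infty$ whenever possible.

For $\hat b\in\mathcal P$, write $G_j(\hat b)$ for the function $v\mapsto G_j\{\hat b(v),v\}$. Define the $n\times n$ matrices

$$\Gamma(\hat b)_{ki}=h^{1/4}w_i(V_k)\hat m_i\{\hat b(V_k),V_k\},\qquad A(\hat b)=\Gamma(\hat b)^T\Gamma(\hat b).$$

Then

$$n\sqrt h\,\|G_j(\hat b)\|_n^2=\xi_j^TA(\hat b)\xi_j. \tag{10}$$

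Put $A_\infty=A(\hat b_\infty)$, $\sigma^2=\mathrm{tr}A_\infty/(n\sqrt h)$, and $\vartheta(A,A')=\inf_{y\in R}\|A-yA'\|_F$. The second lemma shows that moving the coefficient function rotates the quadratic form (10) by a comparable amount.

**Lemma A.2.** *With probability tending to one, the following hold uniformly in $j$ and in $\hat b,\hat b'\in\mathcal P$, where $A=A(\hat b)$ and $A'=A(\hat b')$.*

*(a) $\|A\|_{op}\le C\sqrt h$, $\|A\|_F\asymp1$, $\sigma^2\asymp(nh)^{-1}$, and $\|A-A'\|_F\le C\|\hat b-\hat b'\|_n$.*

*(b) $\vartheta(A,A')^2\ge c\|b-b'\|_2^2-C\varepsilon$.*

*(c) $|Q_j(A)-Q_j\{A(\pi\hat b)\}|\le C/\omega$.*

*(d) $\|G_j(\hat b_\infty)\|_n=\{1+o(1)\}\sigma$ and $\|G_j(\hat b)-G_j(\hat b_\infty)\|_n\le\{C\|\hat b-\hat b_\infty\|_n+o(1)\}\sigma$.*

*Proof.* The matrix $(w_i(V_k))$ has bounded row and column sums. Lemma A.1(a) thus gives

$$\|\Gamma\|_{op}\le Ch^{1/4},\quad\|\Gamma\|_F\le Ch^{-1/4},\quad\|\Gamma-\Gamma'\|_F\le Ch^{-1/4}\|\hat b-\hat b'\|_n. \tag{11}$$

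The upper bounds in (a) follow.

Let $\Sigma_{bb'}(v)=E[m\{b(v),v\}m\{b'(v),v\}|V=v]$. The $(k,k')$ entry of $\Gamma\Gamma'^T$ is always $O\{\sqrt h/(nh)\}$, and it vanishes if $|V_k-V_{k'}|>2h$. Otherwise, for $V_k\in[3h,1-3h]$, Lemma A.1(a), (7) and the Lipschitz property of $b'$ show that it equals

$$\frac{\sqrt h}{nh}\Big[(K*K)\Big(\frac{V_k-V_{k'}}h\Big)f(V_k)\Sigma_{bb'}(V_k)+O(\varepsilon)\Big].$$

Square and sum, first over $k'$ and then over $k$. The boundary terms contribute $O(h)$, and we obtain

$$\mathrm{tr}(AA')=c_K\int_0^1f^4\Sigma_{bb'}^2\,dv+O(\varepsilon),\qquad c_K=\int(K*K)^2. \tag{12}$$

On $\{X>\tau\}$ we have $m(b,v)=-e^{b^TU}\Lambda(\tau;b,v)$, with $\Lambda(\tau;b,v)\ge c$. Hence $\Sigma_{bb}\ge c$ and $\|A\|_F\ge c$. Since $\mathrm{tr}A\ge\|A\|_F^2/\|A\|_{op}$, this completes (a).

Restricting to the same event gives, for vectors $b,b'\in\mathcal B$ and every real $y$,

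$$E[\{m(b,v)-ym(b',v)\}^2|V=v]\ge c\,\mathrm{Var}\{e^{(b-b')^TU}|V=v\}\ge c|b-b'|^2.$$

The minimum of the left side over $y$ is $\Sigma_{bb}-\Sigma_{bb'}^2/\Sigma_{b'b'}$. Consequently, for every $v$ and $y$,

$$\Sigma_{bb}^2-2y\Sigma_{bb'}^2+y^2\Sigma_{b'b'}^2\ge\Sigma_{bb}^2-\frac{\Sigma_{bb'}^4}{\Sigma_{b'b'}^2}\ge\Sigma_{bb}\Big(\Sigma_{bb}-\frac{\Sigma_{bb'}^2}{\Sigma_{b'b'}}\Big)\ge c|b(v)-b'(v)|^2.$$

The minimizing $y$ in $\vartheta(A,A')$ is bounded by (a). Integration and (12) give (b).

For (c), condition on $\mathcal O$ and take nets $\mathcal P_i$ of mesh $2^{-i}\omega^{-2}$, $i\ge0$. Their logarithmic sizes are at most $C(\omega+i^2)$. Apply (6), with $y$ a large multiple of $\omega+i^2$, to all $j$ and all differences of matrices from $\mathcal P_i\times\mathcal P_{i+1}$. By (a), telescoping along the nets gives the bound

$$C\sum_{i\ge0}2^{-i}\omega^{-2}(\omega+i^2)\le C/\omega.$$

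For (d), Gaussian concentration gives $|B\xi_j|=\|B\|_F+O(\sqrt\omega\|B\|_{op})$ simultaneously for all $j$, for $B=\Gamma(\hat b_\infty)$, and for $B=\Gamma(\hat b)-\Gamma(\hat b_\infty)$ with $\hat b\in\mathcal P_0$. By (11) and $h\omega\to0$, this proves (d) on the net. Off the net, Lemma A.1(b) adds $O(\delta\omega^{-2})=o(\sigma)$. □

The third lemma describes the largest quadratic forms. Put $\mathcal A=\{A(\hat b):\hat b\in\mathcal P_0\}$, so that $\mathrm{card}(\mathcal A)\le\exp(C\log^2\omega)$. Let $x_n=3\log\log\omega$ and $y^-=\max(-y,0)$.

**Lemma A.3.** *There are $\mathcal O$-measurable numbers $\theta_A\asymp\sqrt\omega$ and $u_A$, $A\in\mathcal A$, such that the variables $Y_j(A)=\theta_A\{Q_j(A)-u_A\}$ satisfy (a)–(c) with probability tending to one, and also satisfy (d).*

*(a) For every $A\in\mathcal A$, at least two auxiliary indices have $Y_j(A)>1-x_n$, and at most $C\log^3\omega$ noise indices have $Y_j(A)>-x_n$.*

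*(b) If $A,A'\in\mathcal A$ and $\vartheta(A,A')^2\ge\omega^{-1}\log^3\omega$, no index has both $Y_j(A)>-x_n$ and $Y_j(A')>-x_n$.*

*(c) If $A\in\mathcal A$ and $\|A-A_\infty\|_F\le\omega^{-1/2}\log^{-3}\omega$, there is a number $\nu_A$ such that, for all $j$,*

$$|\theta_{A_\infty}Q_j(A)-\nu_A-Y_j(A_\infty)|\le1+Y_j(A_\infty)^-/2.$$

*(d) The largest auxiliary value of $Y_j(A_\infty)$ is bounded below in probability. For fixed $x$, the number of noise values above $-x$ is $O_P(1)$. The gap between the two largest noise values is bounded away from zero in probability.*

*Proof.* Condition on $\mathcal O$, assuming the bounds of Lemma A.2(a), and omit the index $j$. For $0\preceq B\preceq I/4$, let

$$\psi(B)=\log Ee^{Q(B)}=-\tfrac12\log\det(I-2B)-\mathrm{tr}B.$$

Its second derivative in a symmetric direction $B'$ lies between $2\|B'\|_F^2$ and $8\|B'\|_F^2$. Hence

$$J(\theta)=\theta\frac{d}{d\theta}\psi(\theta A)-\psi(\theta A)\asymp\theta^2\qquad\text{for }0\le\theta\le ch^{-1/2}.$$

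Since $h\omega\to0$, we can choose $\theta_A\asymp\sqrt\omega$ with $e^{-J(\theta_A)}=\sqrt\omega/N$. Let $u_A$ be the derivative of $\psi(\theta A)$ at $\theta_A$. If $\tilde P$ denotes the law $N\{0,(I-2\theta_AA)^{-1}\}$, then for every event $\mathcal E$,

$$NP(\mathcal E)=\sqrt\omega\,\tilde E\{e^{-Y(A)};\mathcal E\}. \tag{13}$$

Under $\tilde P$, $Y(A)$ is a weighted sum of independent centered chi-square variables, with variance of order $\omega$. Its Berry–Esseen error is at most $C\|A\|_{op}/\|A\|_F=o(\omega^{-1/2})$. An interval of length $\eta\le1$ therefore has $\tilde P$-probability at most $\{C\eta+o(1)\}/\sqrt\omega$. A unit interval within $[-2\sqrt\omega,2\sqrt\omega]$ has probability at least $c/\sqrt\omega$. By (13), for $|x|\le\sqrt\omega$ and $y\ge-x$,

$$NP\{Y(A)>-x\}\asymp e^x,\qquad NP\{y-\eta\le Y(A)\le y\}\le Ce^x\{\eta+o(1)\}. \tag{14}$$

Since $q\ge N/2$ and $e^{x_n}=\log^3\omega$, binomial tail bounds show that (a) fails for a given $A$ with probability at most $C\exp(-c\log^3\omega)$. A union bound proves (a).

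For (b), strong convexity gives

$$\psi\{(B+B')/2\}\le\{\psi(B)+\psi(B')\}/2-\|B-B'\|_F^2/4.$$

Take $B=\theta_AA$ and $B'=\theta_{A'}A'$. Markov's inequality for $\exp[\{Y(A)+Y(A')\}/2]$ yields

$$NP\{Y(A)>-x_n,\ Y(A')>-x_n\}\le\sqrt\omega\exp\{x_n-c\omega\vartheta(A,A')^2\}.$$

A union bound over pairs proves (b).

For (c), take $\tilde P$ at $A_\infty$. Let $W$ be $\theta_{A_\infty}Q(A-A_\infty)$, centered under $\tilde P$. The covariance matrix of $\tilde P$ is at most $2I$, so (6) gives $\tilde P(|W|>y)\le C\exp(-cy\log^3\omega)$. On $\mathcal E=\{|W|>1+Y(A_\infty)^-/2\}$ we have $e^{-Y(A_\infty)}\le e^{2|W|}$. By (13),

$$NP(\mathcal E)\le\sqrt\omega\,\tilde E(e^{2|W|};|W|>1)\le C\sqrt\omega\exp(-c\log^3\omega).$$

Another union bound proves (c).

The first two claims in (d) follow from (14). By (14) and independence, the gap is at most $\eta$ with probability at most $\exp(-ce^x)+Ce^{2x}\{\eta+o(1)\}$. Let $n\to\infty$, then $\eta\to0$, and then $x\to\infty$. □

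The last lemma transfers these facts to the algorithms. Call a row *active* at iteration $l$ if it was kept at iteration $l-1$. All rows are inactive at iteration zero. Let $\hat b_l$ be the oracle path for the realized steps, and put $A_l=A(\pi\hat b_l)$. Then $A_l=A_\infty$ for $l\ge C\log\omega$.

**Lemma A.4.** *For either algorithm, with probability tending to one, the following hold uniformly in $l$ and in the noise index $j$.*

*(a) $M^*\subseteq\hat M^{[l]}$ for $l>l_0$.*

*(b) There are numbers $\nu_l$, not depending on $j$, such that for inactive $j$,*

$$\theta_{A_l}n\sqrt h\,\|t_l\tilde d_j^{[l]}\|_n^2=\nu_l+Y_j(A_l)+o(1).$$

*(c) Let $r_0\le l$ be the last iteration at which $j$ was inactive, and put*

$$W_{jl}(v)=\sum_{r=r_0}^l\frac{t_l}{t_r}\prod_{u=r+1}^l\Big\{1-\frac{\hat a(v)}{t_u}\Big\}.$$

*Then $\|t_l\tilde d_j^{[l]}-W_{jl}G_j(\hat b_\infty)\|_n\le\{C(l+1)\rho^l+o(1)\}\sigma$.*

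*Proof.* We work on the events of Lemmas A.1, A.2 and A.3(a)–(c), where the argument is deterministic. Let $B_l$ be the relevant part of $D^{[l]}$, and put $k_n=\log^5\omega$. We show by induction that, for suitable constants $C_1$ and $C_2$:

(i) $B_l$ takes values in $\mathcal B$, and $\|B_l-\hat b_l\|_n\le C_1\delta$;

(ii) at most $k_n$ noise rows are active, and their entries are bounded by $C_2\delta$.

Both hold for $l=0$. Suppose that they hold up to $l$. By (5), $C_2k_n\delta\le\omega^{-1/2}$, so Lemma A.1(c) gives, pointwise,

$$\tilde d_j^{[l]}=(1-\hat a/t_l)d_j^{[l]}+G_j(B_l)/t_l+O(k_n^2\delta^2). \tag{15}$$

This is at most $\rho C_2\delta+C\delta\le C_2\delta$ in absolute value if $C_2$ is large. In particular, the threshold is at most $C_2\delta$.

By Lemma A.1(c) and contraction, the relevant part before thresholding is within $\rho C_1\delta+o(\delta)$ of $\hat b_{l+1}$ in $\|\cdot\|_n$. Thresholding changes it by at most $\sqrt s\,C_2\delta$. This gives the norm bound in (i) if $C_1$ is large. If $l\ge l_0$, every relevant row has norm at least $c$ by (9), and is kept. This gives (a).

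The relevant score is bounded by $2u_0\hat a\le4u_0t_l$. Hence $|B_l|\le4u_0l$ for $l\le l_0$. From then on no relevant row is deleted, so pointwise

$$|B_{l+1}-\hat b_\infty|\le\rho|B_l-\hat b_\infty|+o(1).$$

This distance stays below $4u_0l_0+\sup|\beta^*|+1$, which completes (i).

By (i) and Lemma A.1(b), we may replace $G_j(B_l)$ by $G_j(\hat b_l)$ in (15), with the remainder now measured in $\|\cdot\|_n$. Lemma A.2(d) gives $\|G_j(\hat b_l)\|_n\le C\sigma$. For inactive $j$, the replacement changes the left side of (b) by at most

$$C\sqrt\omega\,n\sqrt h\,\sigma k_n^2\delta^2\le Ck_n^2\{\omega^3/(nh^2)\}^{1/2}=o(1).$$

Now (b) follows from (10) and Lemma A.2(c).

At most one auxiliary row is active. By Lemma A.3(a), some inactive auxiliary row has $Y_j(A_l)>1-x_n$. By (b), any inactive noise row that is kept must therefore have $Y_j(A_l)>-x_n$. The path visits at most $C\log\omega$ distinct matrices $A_l$, so at most $C\log^4\omega\le k_n$ noise rows have been kept. This completes the induction.

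Finally, iterate (15) from $r_0$ to $l$. By Lemma A.2(d), replacing $G_j(\hat b_r)$ by $G_j(\hat b_\infty)$ costs $\{C\rho^r+o(1)\}\sigma$, and this term has weight at most $C\rho^{l-r}$. Since $k_n^2\delta^2=o(\sigma)$, summation gives (c). □

*Proof of Theorem 3.1.* Since $t_->\phi$, the recursion (4) and (8) give

$$(1-\phi/t_-)e_l\le e_{l+1}\le\rho e_l. \tag{16}$$

Hence $L_n\asymp\log\omega\asymp\log\log p$.

(a) For an inactive row, $W_{jl}=1$. For an active row, all terms of $W_{jl}$ are nonnegative, and its last two terms give

$$W_{jl}\ge1+(t_l-\hat a)/t_{l-1}\ge1+c.$$

By Lemmas A.2(d) and A.4(c), there is a constant $l_1>l_0$ such that

$$\text{for }l\ge l_1,\text{ every active noise row ranks ahead of every inactive noise row.} \tag{17}$$

In Algorithm 1 all auxiliary rows are inactive. Together with Lemma A.4(a), this proves (a).

(b) Let $L_-$ be the first $l$ with $e_l\le\omega^{-1/2}\log^2\omega$, and $L_+$ the first with $e_l\le\omega^{-1/2}\log^{-4}\omega$. By (16), $L_\pm=L_n+O(\log\log\omega)$.

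If $l<L_-$ and $l'>l$, then $\|b_l-b_{l'}\|_2\ge(1-\rho)e_l$. Lemma A.2(a),(b) and (5) imply

$$\vartheta(A_l,A_{l'})^2\ge c\omega^{-1}\log^4\omega-C\varepsilon-C\omega^{-2}\ge\omega^{-1}\log^3\omega.$$

By Lemmas A.3(a) and A.4(b), the leader $j$ of any iteration $r$ has $Y_j(A_r)>-x_n$. Lemma A.3(b) thus shows that iterations $l$ and $l'$ have different leaders. Hence $R_l=l$ for $l\le L_-$.

If $l\ge L_+$, then (9) and Lemma A.2(a) show that Lemma A.3(c) applies to $A_l$. Let $j$ be the leader, write $Y_j=Y_j(A_\infty)$, and let $Y_*$ be the largest auxiliary value at $A_\infty$. Comparing $j$ with the index attaining $Y_*$, Lemmas A.3(c) and A.4(b) give

$$Y_j+1+Y_j^-/2\ge Y_*-2-Y_*^-/2.$$

Thus $Y_j\ge-3Y_*^--6$. By Lemma A.3(d), only $O_P(1)$ indices satisfy this inequality, which does not involve $l$. Therefore $\sup_lR_l\le L_++O_P(1)$, and (b) follows.

(c) Let $R=\lim_lR_l$. By (a) and (2), with probability tending to one,

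$$S(R)-S(l_1)\le F\le S(R+1). \tag{18}$$

The first $\lfloor N^{1/4}\rfloor$ draws from the urn can be coupled with draws with replacement, with failure probability at most $N^{-1/2}$. The first $C\log\omega$ increments of $S$ therefore agree, with probability tending to one, with independent geometric variables of mean $\mu_0=p_0/q\le1$ and variance $\mu_0(1+\mu_0)$.

By (b), $c\log\omega\le R\le C\log\omega$ with probability tending to one. If $\mu_0\log\omega\to0$, the upper bound in (18) is zero with probability tending to one. Otherwise, $\mu_0\log\omega$ is bounded below along a subsequence. Along it,

$$P(F=0)\le(1+\mu_0)^{-\lfloor c\log\omega\rfloor+l_1}+o(1),$$

which stays away from one. This proves the equivalence.

If $\mu_0\log\omega\to\infty$, Kolmogorov's inequality gives

$$\max_{r\le C\log\omega}|S(r)-\mu_0r|=o_P(\mu_0\log\omega).$$

The last assertion follows from (18) and (b). □

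*Proof of Theorem 3.2.* Let $\mathcal T$ be multiplication by $I-H\{\beta^*(v),v\}/t$ on $L^2(f\,dv;R^s)$. It is self-adjoint, with spectrum in $[1-\phi/t,\rho]$. Put $y_l=b_l-\beta^*$. Since $H$ is Lipschitz on $\mathcal B$ and $\sup|y_l|\le C\rho^l$,

$$\|y_{l+1}-\mathcal Ty_l\|_2\le C\rho^l\|y_l\|_2.$$

Set $\varrho_l=\|\mathcal Ty_l\|_2/\|y_l\|_2$. The Cauchy–Schwarz inequality gives $\|\mathcal Ty_l\|_2^2\le\|\mathcal T^2y_l\|_2\|y_l\|_2$, so $\varrho_{l+1}\ge\varrho_l-C\rho^l$. Being bounded, $\varrho_l$ converges to some $\varrho\in[1-\phi/t,\rho]$. Since $e_{l+1}/e_l=\varrho_l+O(\rho^l)$, the formula for $L_n$ follows.

If $s=1$, multiplying the scalar factors gives

$$|y_l(v)|\asymp|\beta^*(v)|\,[1-H\{\beta^*(v),v\}/t]^l$$

uniformly in $l$ and $v$. Taking norms and $l$th roots identifies $\varrho$.

Here $L_n$ is deterministic. Let $r_n=\lceil L_n^{1/4}\rceil$. By Theorem 3.1(b) and (18), with probability tending to one,

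$$|F-S(L_n)|\le S(L_n+r_n)-S(L_n-r_n)+S(l_1).$$

The right side has mean $O(\mu r_n)$. This is $o(1)$ in case (a), and $o\{(\mu L_n)^{1/2}\}$ in case (b). It remains to consider a sum of $L_n$ independent geometric variables with mean $\mu_0=\mu-s/q$.

In case (a), its generating function $\{1+\mu_0(1-z)\}^{-L_n}$ tends to $e^{-\nu(1-z)}$. In case (b), each summand has third absolute central moment $O(\mu)$. The Lyapunov ratio is $O\{(\mu L_n)^{-1/2}\}$, which gives the normal limit. □

*Proof of Theorem 4.1.* On $[h,1-h]$, the function $u=1-\hat a/t$ takes values in $[-\rho,-c]$. For an active noise row, $W_{jl}=1+u+\dots+u^k$ for some $k\ge1$. Hence, on this interval,

$$0\le W_{jl}\le1-|u|+u^2\le1-c.$$

Elsewhere $W_{jl}$ is bounded. By Lemma A.1(b), the boundary contributes $O(h\delta^2)=o(\sigma^2)$ to $\|W_{jl}G_j(\hat b_\infty)\|_n^2$. Lemmas A.2(d) and A.4(c) show that, for large $l$, every active null row ranks behind the auxiliary rows and is deleted.

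Let $j_0$ maximize $Y_j(A_\infty)$ over all noise indices. By symmetry, $j_0$ is auxiliary with probability $q/N+o(1)$. For large $l$ we have $A_l=A_\infty$. By Lemmas A.3(d) and A.4(b), with probability tending to one, $j_0$ ranks first among the inactive noise rows at every such iteration at which it is inactive.

If $j_0$ is auxiliary, no null covariate is admitted again, and Lemma A.4(a) gives $\hat M^{[l]}=M^*$ eventually. If $j_0$ is null, it is admitted whenever inactive and deleted whenever active. □

*Proof of Theorem 4.2.* The proof of (17) applies to Algorithm 2. At each iteration $l\ge l_1$, the preceding leader is active, and so ranks ahead of every inactive null row. With probability tending to one, no new null covariate is therefore admitted from iteration $l_1$ onward, and $\sup_lF_l\le\bar F_{l_1}$.

To bound $\bar F_{l_1}$, condition as in the proof of Theorem 2.1. At each of the first $l_1$ iterations, reveal the unknown types in decreasing order of $\|g_j^{[l]}\|_n$, until a new auxiliary column appears. Every column still unrevealed has a zero row and ranks behind this column for every step value. It can neither be kept nor be the leader. The revealed types again form an urn sample, so $\bar F_{l_1}\le S(l_1)$. Since $ES(l_1)\le l_1p/q$, Markov's inequality and Lemma A.4(a) complete the proof. □
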